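\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Benign overfitting thresholds for weak Fourier features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\E{\mathbb{E}}
\newcommand\tr{\operatorname{tr}}
\newcommand\sign{\operatorname{sign}}
\newcommand\tO{\widetilde{O}}
\newcommand\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\maketitle

\begin{abstract}
With Gaussian features, the least norm interpolant of $n$ noisy labels can be consistent as soon as the number of features $p$ is much larger than $n$. With Fourier features at random inputs, the known guarantees need $p\gg n^2$, and the true requirement has been open. We determine it from an asymptotically exact formula for the risk. For the lowest $p$ frequencies on the circle, the threshold is $p\asymp n^{4/3}$, and below it every interpolant fails. The Gaussian exponent returns in dimension two and higher, or when the frequencies are drawn at random from a wide enough band. Classification behaves in the opposite way: Fourier features succeed on the whole ``bi-level'' family, including a range where Gaussian features fail.
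\end{abstract}

\section{Introduction}

``Benign overfitting'' is the name given by Bartlett, Long, Lugosi, and Tsigler~\cite{BLLT} to accurate prediction by a model that fits noisy labels exactly. In linear regression, it occurs when a few strong features carry the signal and many weak features absorb the noise. If there are $p$ weak features of equal weight, and they are independent Gaussians, then absorbing $n$ noise values of variance $\sigma^2$ adds about $\sigma^2n/p$ to the risk. So $p\gg n$ is enough.

Features computed from a low-dimensional input are far from independent. The basic example is the Fourier basis on the circle, evaluated at uniformly random points. McRae, Karnik, Davenport, and Muthukumar~\cite{MKDM} proved that benign overfitting is possible here when $p$ is well above $n^2$. They also showed that the Gram matrix of the weak features is ill-conditioned when $p\ll n^2$, so that arguments requiring a bounded condition number must stop there. This left open whether the predictor itself fails anywhere between $n$ and $n^2$. A similar gap remained for classification.

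This article closes both gaps; see Table~\ref{tab:phase}. For regression on the circle, the threshold is $n^{4/3}$, which is neither of the two previous exponents. For classification, the only requirement is that the strong features outweigh the weak ones by some power of $n$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Features & Regression & Classification\\
\hline
Gaussian, thresholds~\cite{MNS} & $\mathsf c<1$ & $\mathsf c<(\mathsf a+1)/2$\\
Fourier, sufficient conditions~\cite{MKDM} & $\mathsf c<1$, $\mathsf a>2$ & $\mathsf c<(3-\mathsf b)/2$, $\mathsf a>\max\{2,2\mathsf c\}$\\
Fourier on the circle, this article & iff $\mathsf c<1$, $\mathsf a>4/3$ & always\\
Fourier in dimension $d\ge2$, this article & iff $\mathsf c<1$ & always\\
\hline
\end{tabular}
\caption{Consistency in the bi-level family. There are $p=n^{\mathsf a}$ features, of which $n^{\mathsf b}$ are strong, and the weak ones have relative weight $n^{\mathsf c-\mathsf a}$. Here $0<\mathsf b<1<\mathsf a$ and $\mathsf b<\mathsf c<\mathsf a$. The Gaussian row is for a target determined by one strong feature.}
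\label{tab:phase}
\end{table}

The regression result has a parallel in the analysis of double descent by Belkin, Hsu, and Xu~\cite{BHX}. They write the cost of fitting noise as the trace of an inverse Gram matrix and evaluate it one diagonal entry at a time. The reciprocal of each entry is the squared distance from one feature vector to the span of the others. In their Gaussian model this is a $\chi^2$ variable with $p-n+1$ degrees of freedom, and the risk is infinite when there are only one or two degrees of freedom.

A similar picture holds for Fourier features in $d$ dimensions. The squared distance is now small mainly when two inputs are close, and it is then proportional to a sum of $d$ squares. Thus \emph{the input dimension $d$ takes the place of $p-n+1$}. On the circle, the model keeps the heavy tail of the interpolation threshold however many features are added. In fact, the extra term in its risk has the limit law $1/\chi^2_1$. As in the Fourier model of~\cite{BHX}, we let the weak features be a random subset of $D$ frequencies, and this choice turns out to move the threshold.

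\subsection{Related works}

The characterization of benign overfitting by effective ranks in~\cite{BLLT} assumes independent coordinates. Tsigler and Bartlett~\cite{TB} replace independence by a bound on the condition number of the Gram matrix of the weak features. The bi-level family and its Gaussian thresholds are due to Muthukumar et al.~\cite{MNS}. The closest work to ours is~\cite{MKDM}, where the observation that a close pair of inputs ruins the conditioning already appears. Haas et al.~\cite{HHLS} obtain benign overfitting in fixed dimension with ``spiky-smooth'' kernels. Their spikes are narrower than the smallest distance between inputs, which again corresponds to $p\gg n^2$.

When the inputs lie on a grid, close pairs are absent and exact calculations are possible~\cite{BHX,MVSS,XCRW,PS}. Narang, Muthukumar, and Sahai~\cite{NMS} use the spatial localization of the interpolant to study classification on a grid, and localization also drives our Theorem~\ref{thm:class}. The general lower bounds of~\cite{MVSS,Hol} are of order at most $n/p$ when $p\gg n$, so they do not rule out consistency anywhere in the gap.

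Our local estimates have precedents in super-resolution. Product bounds for Vandermonde matrices with clustered nodes appear in~\cite{LL,KN}, and the near-orthogonality of separated clusters on the circle appears in~\cite{BDGY}. We prove the versions that we need.

\section{Regression model}
\label{sec:regression}

Let $x_1,\dots,x_n$ be independent uniform points of the torus $\mathbb R^d/\mathbb Z^d$, and let $e_j(x):=\exp(2\pi\mathrm i\,j\cdot x)$. We write $|x|$ for the largest distance from a coordinate of $x$ to $\mathbb Z$. The $L^q$ norm of a function is $\|\cdot\|_q$, the Euclidean or operator norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.

The available frequencies are $\Lambda:=\{-L,\dots,L\}^d$, and $D:=|\Lambda|$. There are two kinds of features.
\begin{enumerate}
\item The \emph{strong} features have frequencies in $S:=\{-\ell,\dots,\ell\}^d$, and $s:=|S|$. They have arbitrary weights $\lambda_j>0$. We set $\lambda_j:=0$ for $j\notin S$.
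\item The \emph{weak} features have frequencies in a random set $T\subseteq\Lambda$ and a common weight $\gamma>0$. Each $j\in\Lambda$ belongs to $T$ with probability $p/D$, independently of everything else. The choice $p=D$ gives $T=\Lambda$.
\end{enumerate}
The predictor $\hat f=\sum_{j\in S\cup T}c_je_j$ minimizes
\[
\sum_{j\in S\cup T}\frac{|c_j|^2}{\lambda_j+\gamma\one\{j\in T\}}
\qquad\text{subject to}\qquad \hat f(x_i)=y_i,\quad i=1,\dots,n .
\]
Up to a rescaling of the weights, the bi-level family is the case where $p=D$ and $\lambda_j=1$ on $S$.

We fix $d$ and an arbitrarily small $\varepsilon>0$, let $n\to\infty$, and assume
\begin{equation}
\label{eq:regime}
s\le n^{1-\varepsilon},\qquad n^{1+\varepsilon}\le p\le D\le n^{1/\varepsilon}.
\end{equation}
All other parameters may vary with $n$. ``With high probability'' means with probability tending to one. Constants in $\lesssim$ depend only on $d$ and $\varepsilon$. We write $X=\tO(Y)$ if $X\le Y(\log n)^c$ with high probability, for such a constant $c$. By Markov's inequality, a bound of this form on the mean of a nonnegative variable also holds for the variable.

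\subsection{Prediction risk}

In this section, $y_i=f(x_i)+\sigma\xi_i$ with $f=\sum_{j\in S}\beta_je_j$. The $\xi_i$ are iid real variables with mean zero and variance one, independent of the inputs and of $T$. The excess risk, averaged over the noise, is
\[
R:=\E_\xi\|\hat f-f\|_2^2 .
\]

\begin{theorem}
\label{thm:risk}
Assume \eqref{eq:regime}, and let $\theta_j:=n\lambda_j/(n\lambda_j+\gamma p)$. With high probability $\hat f$ exists, and
\[
R=(1+o_P(1))\left[\sum_{j\in S}(1-\theta_j)^2|\beta_j|^2+\frac{\sigma^2}{n}\sum_{j\in S}\theta_j^2+\frac{\sigma^2n}{p}
+\one\{d=1\}\,\frac{3\sigma^2n^4}{\pi pD^2}\,W_n\right].
\]
Here, for $d=1$,
\[
W_n:=\frac{2}{\pi n^4}\sum_{i<i'}\frac1{|x_i-x_{i'}|^2},
\]
and $W_n$ converges in distribution to $1/\chi_1^2$.
\end{theorem}

The first two terms are the risk of ridge regression on the strong features with penalty $\gamma p$. The third is the Gaussian cost of fitting the noise. The fourth is the cost of close pairs. The proof is in Section~\ref{sec:proof}.

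\begin{corollary}
\label{cor:threshold}
In the setting of Theorem~\ref{thm:risk}, fix $\sigma>0$, and let $\|f\|_2=1$ and $\lambda_j=1$ on $S$. Then $R\to0$ in probability if and only if
\[
\begin{cases}
\gamma p/n\to0\ \text{ and }\ pD^2/n^4\to\infty & \text{when $d=1$};\\
\gamma p/n\to0 & \text{when $d\ge2$}.
\end{cases}
\]
\end{corollary}
\begin{proof}
The first term in Theorem~\ref{thm:risk} is $(\gamma p/(n+\gamma p))^2$. The next two vanish by \eqref{eq:regime}. The limit of $W_n$ is almost surely positive and finite.
\end{proof}

Take $p=D$ on the circle. Then the risk diverges when $p\ll n^{4/3}$, and it vanishes for suitable $\gamma$ when $p\gg n^{4/3}$. Close pairs cost more than the Gaussian term until $p$ reaches $n^{3/2}$. Random selection of the weak features changes this picture: if they are drawn from $D\ge n^{3/2}$ frequencies, then any $p\ge n^{1+\varepsilon}$ suffices.

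The failure below the threshold is not specific to the least norm rule. The next bound needs neither \eqref{eq:regime} nor any assumption on how the interpolant is chosen.

\begin{proposition}
\label{prop:lower}
Suppose $h$ interpolates the data, and $h-f$ has at most $P$ frequencies, all in $\Lambda$. Then for all $i\ne i'$,
\[
\|h-f\|_2^2\ge\frac{\sigma^2(\xi_i-\xi_{i'})^2}{(2\pi dL)^2P\,|x_i-x_{i'}|^2}.
\]
\end{proposition}
\begin{proof}
For $j\in\Lambda$ we have $|e_j(x_i)-e_j(x_{i'})|\le2\pi dL|x_i-x_{i'}|$. Apply the Cauchy--Schwarz inequality to the Fourier expansion of $(h-f)(x_i)-(h-f)(x_{i'})=\sigma(\xi_i-\xi_{i'})$.
\end{proof}

On the circle, $n^2$ times the smallest distance between inputs has an exponential limit (see below). So for fixed $\sigma>0$, no interpolant is consistent unless $PD^2\gg n^4$. The proposition also shows that the risk has infinite mean over the inputs when $d\le2$, for every $p$. These two dimensions correspond to the cases $p\in\{n,n+1\}$ of the Gaussian model in~\cite{BHX}.

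\subsection{Proof of Theorem~\ref{thm:risk}}
\label{sec:proof}

\paragraph{Limit of $W_n$.}
The gaps between neighboring points on the circle are distributed as $(Z_1,\dots,Z_n)/\sum_iZ_i$, with iid standard exponential $Z_i$. This gives the exponential limit for the smallest gap. For $u>0$,
\[
\E\exp\Big(-\frac u{n^2}\sum_iZ_i^{-2}\Big)
=\Big(1-\frac1n\int_0^\infty(1-e^{-u/v^2})e^{-v/n}\,dv\Big)^n\to e^{-\sqrt{\pi u}} .
\]
Since $\sum_iZ_i/n\to1$, the contribution of neighboring pairs to $W_n$ has a limit with Laplace transform $e^{-\sqrt{2u}}$. This is the transform of $1/\chi^2_1$. Two points at distance $\delta$ fail to be neighbors with probability at most $n\delta$. So non-neighboring pairs at distance at least $n^{-3}$ contribute $O(\log n/n)$ in expectation. With high probability, no pair is closer than $n^{-3}$.

\paragraph{Gram matrix.}
Let $\phi_j:=(e_j(x_i))_{i=1}^n$, let $F$ be the $n\times s$ matrix with columns $\phi_j$ for $j\in S$, and define
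\[
G:=\frac1p\sum_{j\in T}\phi_j\phi_j^*,\qquad
t:=n+\one\{d=1\}\frac{3n^4}{\pi D^2}W_n,\qquad
\rho:=\sqrt{\frac sn}+\sqrt{\frac np}\le2n^{-\varepsilon/2}.
\]

\begin{proposition}
\label{prop:gram}
Assume \eqref{eq:regime}. With high probability $G$ is invertible, and the following hold.
\begin{enumerate}
\item[(a)] $\tr G^{-1}=(1+o_P(1))\,t$.
\item[(b)] The matrix $\Delta:=n^{-1}F^*G^{-1}F-I$ satisfies $\|\Delta\|=\tO(\rho)$.
\item[(c)] For any diagonal matrix $\Theta$ with entries in $[0,1]$,
\[
\|(G^{-1}F-F)\Theta\|_F^2=\tO\big(\rho\,n\tr\Theta^2+\rho^2n^2t/p\big).
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:gram}. Its idea is to group the inputs into clusters of bounded size. A cluster may be extremely ill-conditioned, but different clusters span nearly orthogonal subspaces of the feature space. So $\tr G^{-1}$ can be computed cluster by cluster, and only single points and pairs matter. Parts (b) and (c) say that the large eigenvalues of $G^{-1}$ have little effect on the strong features.

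\paragraph{Decomposition.}
The minimum of $|u|^2/\lambda+|v|^2/\gamma$ over $u+v=c$ is $|c|^2/(\lambda+\gamma)$. Hence $\hat f=g+w$, where $g=\sum_{j\in S}b_je_j$, the function $w$ has frequencies in $T$, and the pair minimizes $\sum_j|b_j|^2/\lambda_j+\|w\|_2^2/\gamma$ subject to interpolation. Given $b$, let $r:=y-Fb$. The best $w$ is
\begin{equation}
\label{eq:w}
w=\frac1p\sum_{j\in T}(\phi_j^*G^{-1}r)\,e_j,\qquad \|w\|_2^2=\frac{r^*G^{-1}r}{p}.
\end{equation}
Let $\Theta:=\operatorname{diag}(\theta_j)$. Minimizing over $b$ gives $n(\Theta^{-1}+\Delta)b=F^*G^{-1}y$, that is,
\begin{equation}
\label{eq:b}
b=\frac1n(I+\Theta\Delta)^{-1}\Theta F^*G^{-1}y .
\end{equation}
Write $V:=\|(I-\Theta)\beta\|^2+\sigma^2\tr\Theta^2/n$ and $N:=\sigma^2t/p$. We must show that $R=(1+o_P(1))(V+N)$.

\begin{description}
\item[Strong part.] Substituting $y=F\beta+\sigma\xi$ in \eqref{eq:b},
\[
b-\beta=(I+\Theta\Delta)^{-1}\Big(\frac\sigma n\Theta F^*G^{-1}\xi-(I-\Theta)\beta\Big).
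\]
Since $\|F\Theta\|_F^2=n\tr\Theta^2$, parts (b) and (c) of Proposition~\ref{prop:gram} give
\[
\E_\xi\|g-f\|_2^2=\E_\xi\|b-\beta\|^2=V+o_P(V+N).
\]

\item[Weak part.] We have $G^{-1/2}r=\sigma G^{-1/2}\xi-G^{-1/2}F(b-\beta)$. The first vector has mean square $\sigma^2\tr G^{-1}$. By (b), the second has squared norm at most $2n\|b-\beta\|^2$. As $n/p\to0$, part (a) and \eqref{eq:w} give
\[
\E_\xi\|w\|_2^2=N+o_P(V+N).
\]

\item[Cross term.] Let $\Pi_S$ be the projection onto frequencies in $S$. By \eqref{eq:w}, $\|\Pi_Sw\|_2\le\|F^*G^{-1}r\|/p$. Part (c) with the identity matrix gives $\|G^{-1}F\|_F^2\lesssim sn+n^2t/p$. Since $t\ge n$,
\[
\E_\xi\|\Pi_Sw\|_2^2\lesssim\frac{\sigma^2\|G^{-1}F\|_F^2+n^2\,\E_\xi\|b-\beta\|^2}{p^2}=o_P(V+N).
\]
By the Cauchy--Schwarz inequality, $\E_\xi\langle g-f,w\rangle=\E_\xi\langle g-f,\Pi_Sw\rangle=o_P(V+N)$.
\end{description}
Expanding $\|(g-f)+w\|_2^2$ proves the theorem. \qed

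\section{Classification model}

Now let $(x_i,y_i)$ be iid copies of $(x,y)$, where $x$ is uniform on the torus and $y\in\{-1,1\}$. The function $f(x):=\E[y\mid x]$ is arbitrary. We take $p=D$ and $\lambda_j=1$ on $S$, fit $\hat f$ to the labels as before, and predict with its sign. (The weights are symmetric, so $\hat f$ is real.) The excess error over the Bayes classifier is
\[
\mathcal E:=\Pr\big(y\ne\sign\hat f(x)\mid\hat f\big)-\Pr\big(y\ne\sign f(x)\big).
\]

\begin{theorem}
\label{thm:class}
Assume \eqref{eq:regime} and the setting above, and let $\theta:=n/(n+\gamma p)$. In every dimension $d\ge1$,
\[
\mathcal E\le\|\hat f/\theta-f\|_1\le\|f-\Pi_Sf\|_1+\tO\Big(\gamma+\sqrt{\frac sn}+\sqrt{\frac np}\Big).
\]
In particular, if $s\to\infty$ and $\gamma\le n^{-\varepsilon}$, then $\mathcal E\to0$ in probability for every fixed $f$.
\end{theorem}

The proof is in Appendix~\ref{app:class}. The signal survives with amplitude $\theta$, and it must exceed the weak part $w$ at a typical test point. With Gaussian features, $w$ has size $\sqrt{n/p}$ there, which explains the threshold $\mathsf c<(\mathsf a+1)/2$ in Table~\ref{tab:phase}. With the lowest $p$ frequencies, $w$ is concentrated near the training inputs, and $\|w\|_1=\tO(n/p)$. This holds even when close pairs make $\|w\|_2$ diverge. The ratio of $n/p$ to $\theta$ is $n/p+\gamma$, which tends to zero throughout the bi-level family.

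\section{Discussion}

Gaussian and Fourier features with the same weights have the same covariance spectrum, yet neither model is uniformly easier. On the circle with $1<\mathsf a<4/3$ and $\mathsf c<1$, the Gaussian regression risk vanishes and the Fourier risk diverges. With $\mathsf c>(\mathsf a+1)/2$, Gaussian classification fails and Fourier classification succeeds. Both differences come from the way low frequencies fit noise, with smooth bumps at the inputs. Such bumps are small at most test points, but they must be very tall to separate two nearby labels.

Some questions remain. For $d\ge2$ we determine the exponent of the threshold, but not the behavior in the window $n\ll p\le n^{1+o(1)}$, where our clusters no longer have bounded size. We also give all weak features the same weight. Proposition~\ref{prop:lower} applies to any weights, but we do not have a matching upper bound when the weak weights range over many scales.

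\appendix

\section{Interpolation at a bounded number of points}

Write $x=(x^{(1)},\dots,x^{(d)})$, and define two kernels and their envelopes:
\begin{align*}
\kappa&:=\frac1D\sum_{j\in\Lambda}e_j, & \omega(x)&:=\prod_{m=1}^d\frac1{1+L|x^{(m)}|},\\
\kappa_S&:=\sum_{j\in S}e_j, & \Omega(x)&:=s\prod_{m=1}^d\frac1{1+(2\ell+1)|x^{(m)}|}.
\end{align*}
Let $k:=\lceil3/\varepsilon\rceil$. Summation by parts in each coordinate gives, for multi-indices with $|\nu|\le2k$,
\begin{equation}
\label{eq:envelope}
L^{-|\nu|}|\partial^\nu\kappa|\lesssim\omega,\qquad L^{-|\nu|}|\partial^\nu\kappa_S|\lesssim\Omega .
\end{equation}
Both envelopes change by at most a constant factor under shifts of size at most $2/L$. Also, $\int\omega=\tO(1/D)$ and $\int\Omega=\tO(1)$.

Let $C$ be a set of at most $k$ indices whose inputs are distinct. Define the real symmetric matrix $B_C:=(\kappa(x_i-x_{i'}))_{i,i'\in C}$. When it is invertible,
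\begin{equation}
\label{eq:variational}
v^*B_C^{-1}v=D\cdot\min\big\{\|h\|_2^2:\ h\text{ has frequencies in }\Lambda,\ h(x_i)=v_i\text{ for }i\in C\big\}.
\end{equation}
For a smooth function $g$, let $g_C:=(g(x_i))_{i\in C}$. Let $[g]_C$ be the supremum of $L^{-|\nu|}|\partial^\nu g(x)|$ over $|\nu|\le k$ and over all $x$ within distance $1/L$ of an input in $C$.

\begin{lemma}
\label{lem:local}
For large $n$, the matrix $B_C$ is invertible, and the following hold.
\begin{enumerate}
\item[(a)] $(B_C^{-1})_{ii}\lesssim\prod_{i'\in C\setminus\{i\}}\max\{1,(L|x_i-x_{i'}|)^{-2}\}$.
\item[(b)] $\|B_C^{-1/2}g_C\|\lesssim[g]_C$. Hence $|\sum_{i\in C}a_ig(x_i)|\lesssim\|B_C^{1/2}a\|\,[g]_C$ for every vector $a$.
\item[(c)] If $C'$ is another such set and $K:=(\kappa(x_i-x_{i'}))_{i\in C,i'\in C'}$, then
\[
\|B_C^{-1/2}KB_{C'}^{-1/2}\|\lesssim\max_{i\in C,\,i'\in C'}\omega(x_i-x_{i'}).
\]
\end{enumerate}
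\end{lemma}

The constants in (b) and (c) do not depend on how close the inputs within $C$ are.

\begin{proof}
Let $M:=\lfloor L/k\rfloor$, and let $\psi$ be defined like $\kappa$ with $M$ in place of $L$. Then $\psi(0)=1$ and $\|\psi\|_2\lesssim D^{-1/2}$, and the usual bound for the Dirichlet kernel gives $1-|\psi(x)|\gtrsim\min\{1,L|x|\}^2$. Set
\[
\zeta_0:=1-\psi,\qquad \zeta_m(x):=\sin(2\pi Mx^{(m)}),\quad m=1,\dots,d .
\]
These functions vanish at $0$, are bounded by $2$, and have degree at most $M$ in each coordinate. They satisfy $\max_m|\zeta_m(x)|\gtrsim\min\{1,L|x|\}$: use a sine if $|x|\le1/(4L)$, and $\zeta_0$ otherwise.

(a) For each $i'\ne i$, choose $m(i')$ to maximize $|\zeta_m(x_i-x_{i'})|$. The function
\[
h(x):=\psi(x-x_i)\prod_{i'\in C\setminus\{i\}}\frac{\zeta_{m(i')}(x-x_{i'})}{\zeta_{m(i')}(x_i-x_{i'})}
\]
has frequencies in $\Lambda$, equals $1$ at $x_i$, and vanishes at the other inputs in $C$. So all data on $C$ can be interpolated, and $B_C$ is invertible. The bound follows from \eqref{eq:variational}.

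(b) We use repeated division, in the manner of Kergin interpolation~\cite{Ker}. Let
\[
\|g\|_{(q)}:=\max_{|\nu|\le q}L^{-|\nu|}\|\partial^\nu g\|_\infty .
\]
Choose a smooth $\chi$ that equals $1$ for $|x|\le1/(8L)$, vanishes for $|x|\ge1/(4L)$, and has $\|\chi\|_{(k)}\lesssim1$. If $u(0)=0$, then $u=\sum_{m=0}^d\zeta_mu_m$, where
\[
u_0:=\frac{(1-\chi)u}{\zeta_0},\qquad
u_m(x):=\chi(x)\,\frac{x^{(m)}}{\zeta_m(x)}\int_0^1(\partial_mu)(vx)\,dv\quad(m\ge1).
\]
On the support of $1-\chi$ we have $\zeta_0\gtrsim1$. On the support of $\chi$, the function $Lx^{(m)}/\zeta_m(x)$ is smooth, and its derivatives of order $q\le k$ are $\lesssim L^q$. Therefore $\|u_m\|_{(q-1)}\lesssim\|u\|_{(q)}$ for $1\le q\le k$.

We claim that $g$ can be interpolated at any $q\le k$ points by a trigonometric polynomial $h$ of degree at most $qM$ with $\|h\|_2\lesssim D^{-1/2}\|g\|_{(q)}$. For $q=0$, take $h=0$. For the induction step, translate the first point to $0$ and decompose $u:=g-g(0)\psi$ as above. Let $h_m$ interpolate $u_m$ at the other $q-1$ points. Then $h:=g(0)\psi+\sum_m\zeta_mh_m$ has the required values, degree, and norm.

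Apply the claim to $g\cdot\big(1-\prod_{i\in C}(1-\chi(\cdot-x_i))\big)$. This function agrees with $g$ at the inputs in $C$, and its $\|\cdot\|_{(k)}$ norm is $\lesssim[g]_C$. Now \eqref{eq:variational} gives the first statement, and the Cauchy--Schwarz inequality gives the second.

(c) For a vector $a'$, let $g(x):=\sum_{i'\in C'}a'_{i'}\kappa(x-x_{i'})$, so that $Ka'=g_C$. Apply the second statement of (b) on $C'$ to the functions $z\mapsto L^{-|\nu|}(\partial^\nu\kappa)(x-z)$. With \eqref{eq:envelope}, this gives
\[
[g]_C\lesssim\|B_{C'}^{1/2}a'\|\max_{i\in C,\,i'\in C'}\omega(x_i-x_{i'}).
\]
Then apply the first statement of (b) on $C$.
\end{proof}

\section{Clusters}

Let $\tau:=\sqrt{n/D}$, so that $\tau\le\min\{\rho,n^{-\varepsilon/2}\}$. Call two indices \emph{linked} if $\omega(x_i-x_{i'})>\tau$, and call the connected components \emph{clusters}. For large $n$, inputs within distance $1/L$ are linked. Let $J_2$ and $J_3$ be the sets of indices in clusters of size at least two and at least three.

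\begin{lemma}
\label{lem:clusters}
With high probability, every cluster has at most $k$ elements. Moreover:
\begin{enumerate}
\item[(a)] $|J_2|=\tO(n\tau)$.
\item[(b)] $\max_i\sum_{i'}\omega(x_i-x_{i'})=\tO(\tau)$, where the sum is over $i'$ outside the cluster of $i$.
\item[(c)] $\sup_z\sum_{i=1}^n\Omega(x_i-z)=\tO(n)$ and $\sup_z\sum_{i\in J_2}\Omega(x_i-z)=\tO(s+n\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Markov's inequality, a given pair is linked with probability $\pi_0\le\tau^{-1}\int\omega=\tO(\tau/n)$. This gives (a). By translation invariance, the links along the edges of a tree are independent. So the expected number of linked trees on $k+1$ indices is $\lesssim n(n\pi_0)^k=\tO(n^{-1/2})$, which bounds the cluster size.

For (b), condition on $x_i$. The variables $\tau^{-1}\omega(x_i-x_{i'})\one\{\omega(x_i-x_{i'})\le\tau\}$, for $i'\ne i$, are independent and lie in $[0,1]$. Their sum $X$ has mean $\tO(\tau)\le1$. Thus $\E e^X\le e^{e-1}$, and $\Pr(X\ge3\log n)\lesssim n^{-3}$. Take a union bound over $i$.

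For (c), partition the torus into $s$ cubes of side $1/(2\ell+1)$. A given cube contains at least $q$ inputs with probability at most $\mu^q/q!$, where $\mu=n/s$. If it meets $q$ clusters of size at least two, then there are $q$ disjoint linked pairs, each with its first input in the cube. Disjoint pairs are independent, so this has probability at most $\mu^q/q!$ with $\mu=n^2\pi_0/s$, as in~\cite{ET}. In both cases the bound is at most $n^{-3}$ for $q\ge e^2\mu+3\log n$. Hence every cube contains $\tO(n/s)$ inputs, of which $\tO(1+n\tau/s)$ have index in $J_2$. Finally, the suprema of $\Omega(\cdot-z)$ over the cubes sum to $\tO(s)$, uniformly in $z$.
\end{proof}

Let $B$ be the block diagonal matrix with blocks $B_C$, one for each cluster, and let $A_i:=\sqrt{(B^{-1})_{ii}}$. Note that $A_i=1$ for $i\notin J_2$.

\begin{lemma}
\label{lem:diagonal}
We have $\sum_{i\in J_2}A_i=\tO(n\tau)$ and $\tr B^{-1}=(1+o_P(1))\,t$. Moreover,
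\begin{equation}
\label{eq:squares}
\sum_{i\in J_2}A_i^2=\tO(n\tau)\quad\text{if $d\ge2$},\qquad
\sum_{i\in J_3}A_i^2=\tO(n\tau+\tau^2t)\quad\text{if $d=1$}.
\end{equation}
\end{lemma}
\begin{proof}
Let $u_{ii'}:=(L|x_i-x_{i'}|)^{-1}$ if $n^{-3}\le|x_i-x_{i'}|\le1/L$, and $u_{ii'}:=0$ otherwise. Let $Q_{i,q}$ be the $q$-th elementary symmetric polynomial in $(u_{ii'})_{i'\ne i}$. With high probability no two inputs are closer than $n^{-3}$, and then Lemma~\ref{lem:local}(a) gives
\[
A_i\lesssim1+\sum_{q=1}^kQ_{i,q}.
\]
Given $x_i$, the $u_{ii'}$ are independent, with mean $\lesssim(\log n)/D$. So $\E Q_{i,q}=\tO(\tau^{2q})$. With Lemma~\ref{lem:clusters}(a), this proves the first claim.

\emph{Case $d\ge2$.} Here $\E u_{ii'}^2\lesssim(\log n)/D$ as well. The same argument applied to the squares gives \eqref{eq:squares}, and hence $\tr B^{-1}=n+o_P(n)$.

\emph{Case $d=1$.} If $i\in J_3$ and $u_{ii'}>0$, then a third index is linked to $i$ or $i'$. Therefore
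\begin{equation}
\label{eq:third}
\E\sum_{i\in J_3}Q_{i,1}\le n^2\,\E[u_{12}]\cdot2n\pi_0=\tO(n\tau^3).
\end{equation}
The terms with $q\ge2$ sum to $\tO(n\tau^4)$. Bounding a sum of squares by the square of the sum,
\[
\sum_{i\in J_3}A_i^2=\tO(n\tau+n^2\tau^6).
\]
The limit law of $W_n$ shows that $W_n\ge1/\log n$ with high probability. So $n^2\tau^4=n^4/D^2=\tO(t)$, which gives \eqref{eq:squares}.

It remains to evaluate the clusters of size two. If the inputs in $C$ are at distance $\delta$, then $B_C$ has eigenvalues $1\pm\kappa(\delta)$. We have
\[
1-\kappa(\delta)=\frac{\pi^2(D^2-1)\delta^2}{6}+O(D^4\delta^4),\qquad 1-|\kappa(\delta)|\gtrsim\min\{1,L\delta\}^2 .
\]
Consequently, uniformly in $\delta$,
\[
\tr B_C^{-1}=\frac2{1-\kappa(\delta)^2}=\frac6{\pi^2(D^2-1)\delta^2}+O(1).
\]
We sum this over the clusters of size two and extend the main term to all pairs of inputs. The added pairs with $L\delta>1$ contribute $O(n^2/D)=O(n\tau^2)$ in expectation. The added pairs with $L\delta\le1$ lie in $J_3$, and they contribute $\tO(n^2\tau^6)$ by \eqref{eq:third}. Thus
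\[
\Big|\tr B^{-1}-n-\frac6{\pi^2(D^2-1)}\sum_{i<i'}|x_i-x_{i'}|^{-2}\Big|=\tO(n\tau+\tau^2t)=o_P(t).
\]
The sum equals $\pi n^4W_n/2$, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:gram}}
\label{app:gram}

We work on the high probability events of the preceding lemmas. We use the matrix Chernoff bound~\cite[Theorem~1.1]{Tro} in the following form. If $Z_i$ are independent positive semidefinite $q\times q$ matrices with $\|Z_i\|\le K$ and $\sum_i\E Z_i=I$, then
\[
\Pr\Big(\Big\|\sum_iZ_i-I\Big\|\ge u\Big)\le2q\,e^{-u^2/(3K)},\qquad 0\le u\le1 .
\]

\paragraph{Separating the clusters.}
Let $\bar G:=\E_TG=(\kappa(x_i-x_{i'}))_{i,i'}$, and write $\bar G=B^{1/2}(I+H)B^{1/2}$. The diagonal blocks of $H$ vanish. By Lemmas~\ref{lem:local}(c) and~\ref{lem:clusters}(b),
\begin{equation}
\label{eq:schur}
\eta:=\max_C\sum_{C'}\|H_{CC'}\|=\tO(\tau).
\end{equation}
Since $H$ is symmetric, $\eta$ bounds its operator norm for both of the vector norms $\max_C\|z_C\|$ and $\sum_C\|z_C\|$. By the Schur test, $\|H\|\le\eta$ as well.

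For $j\in\Lambda$ we have $[e_j]_C\lesssim1$, so every block of $B^{-1/2}\phi_j$ has norm $\lesssim1$ by Lemma~\ref{lem:local}(b). By \eqref{eq:schur}, multiplying this vector by $(I+H)^{-1}$ changes every block by $\lesssim\eta$. Also $\sum_C\|B_C^{-1}\|\le\tr B^{-1}\lesssim t$. It follows that, uniformly in $j\in\Lambda$,
\begin{equation}
\label{eq:columns}
\phi_j^*\bar G^{-1}\phi_j\lesssim n,\qquad
\|\bar G^{-1}\phi_j\|^2\lesssim t,\qquad
\|\bar G^{-1}\phi_j-B^{-1}\phi_j\|^2\lesssim\eta^2t .
\end{equation}

\paragraph{Part (a).}
Condition on the inputs, and let $v_j:=\bar G^{-1/2}\phi_j$. Then $D^{-1}\sum_{j\in\Lambda}v_jv_j^*=I$, and $G=\bar G^{1/2}(I+Y)\bar G^{1/2}$ with
\[
Y:=\frac1p\sum_{j\in\Lambda}\Big(\one\{j\in T\}-\frac pD\Big)v_jv_j^* .
\]
As $\|v_j\|^2\lesssim n$, the matrix Chernoff bound gives $\|Y\|=\tO(\sqrt{n/p})$. So $G$ is invertible, and
\begin{equation}
\label{eq:sandwich}
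(1-\tO(\rho))\,B^{-1}\preceq G^{-1}\preceq(1+\tO(\rho))\,B^{-1}.
\end{equation}
The same bounds hold for $\bar G^{-1}$. Take traces and apply Lemma~\ref{lem:diagonal}.

\paragraph{Part (b).}
Let $g=\sum_{j\in S}b_je_j$ with arbitrary $b$. Since $g$ equals its convolution with $\kappa_S$, \eqref{eq:envelope} gives
\begin{equation}
\label{eq:localnorm}
[g]_C\lesssim\sum_{i\in C}\int\Omega(x_i-z)\,|g(z)|\,dz .
\end{equation}
The matrices $B^{-1}$ and $I$ agree on clusters of size one. By Lemma~\ref{lem:local}(b), the Cauchy--Schwarz inequality, and Lemma~\ref{lem:clusters}(c),
\[
|b^*F^*(B^{-1}-I)Fb|\lesssim\sum_{|C|\ge2}[g]_C^2
\lesssim\Big(\int\Omega\Big)\int\sum_{i\in J_2}\Omega(x_i-z)\,|g(z)|^2\,dz
=\tO(s+n\tau)\,\|b\|^2,
\]
uniformly in $b$. The rows of $F$ are independent and isotropic, with squared norm $s$. So the matrix Chernoff bound gives $\|n^{-1}F^*F-I\|=\tO(\sqrt{s/n})$. Combine these two estimates with \eqref{eq:sandwich}.

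\paragraph{Part (c).}
We first show that, uniformly in $j\in S$,
\begin{equation}
\label{eq:low}
\|\bar G^{-1}\phi_j-\phi_j\|^2=\tO(n\tau+\tau^2t).
\end{equation}
By \eqref{eq:columns}, we may replace $\bar G$ by $B$. Clusters of size one then contribute nothing. By Lemma~\ref{lem:local}(b), any other cluster contributes $\lesssim\tr B_C^{-1}$. In view of \eqref{eq:squares}, only the clusters of size two on the circle remain.

Consider such a cluster, with inputs at distance $\delta$. The eigenvector $(1,1)$ of $B_C$ has eigenvalue $\gtrsim1$. The eigenvector $(1,-1)$ has eigenvalue of order $\min\{1,L\delta\}^2$, and the component of $(e_j)_C$ along it is $\lesssim\min\{1,\ell\delta\}$. Hence
\[
\|B_C^{-1}(e_j)_C\|^2\lesssim1+(\ell/L)^2\tr B_C^{-1}.
\]
Since $\ell/L\le s/D\le\tau$, summing over these clusters proves \eqref{eq:low}.

Next we pass from $\bar G$ to $G$, using
\[
G^{-1}F-\bar G^{-1}F=-\bar G^{-1/2}Y\bar G^{-1/2}F+\bar G^{-1/2}Y^2(I+Y)^{-1}\bar G^{-1/2}F .
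\]
The first term is a sum of independent centered matrices. By \eqref{eq:columns},
\[
\E_T\|\bar G^{-1/2}Y\bar G^{-1/2}F\|_F^2
\le\frac1{pD}\sum_{j'\in S}\sum_{j\in\Lambda}\|\bar G^{-1}\phi_j\|^2\,|v_j^*v_{j'}|^2
\lesssim\frac tp\sum_{j'\in S}\|v_{j'}\|^2\lesssim\frac{tsn}p .
\]
By part (b) and \eqref{eq:sandwich}, $\|\bar G^{-1/2}F\|^2\lesssim n$. So the squared Frobenius norm of the second term is
\[
\lesssim\tr(\bar G^{-1})\,\|Y\|^4\,n=\tO(tn^3/p^2).
\]
Together with \eqref{eq:low}, these bounds give
\[
\|(G^{-1}F-F)\Theta\|_F^2=\tO\Big(n\tau\tr\Theta^2+t\Big(s\tau^2+\frac{sn}p+\frac{n^3}{p^2}\Big)\Big).
\]
Each of the three terms multiplying $t$ is at most $\rho^2n^2/p$. \qed

\section{Proof of Theorem~\ref{thm:class}}
\label{app:class}

We have $\mathcal E=\int|f|\,\one\{\sign\hat f\ne\sign f\}$, and $|f|\le|\hat f/\theta-f|$ wherever the signs differ. This proves the first inequality.

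For the second, note that $G=\bar G$, and that \eqref{eq:w} and \eqref{eq:b} hold with $\Theta=\theta I$. We identify a vector $b$ indexed by $S$ with the function $\sum_jb_je_j$. Then $\|b\|_1\le\|b\|\le\sqrt s\,\|b\|_1$, where $\|\cdot\|_1$ is the $L^1$ norm of the function. For vectors indexed by the sample, define
\[
\|a\|_+:=\sum_C\|B_C^{1/2}a_C\|,\qquad \|v\|_-:=\sum_C\|B_C^{-1/2}v_C\| .
\]

\paragraph{Operator bounds.}
The function $F^*a$ is $\sum_ia_i\kappa_S(\cdot-x_i)$. Apply Lemma~\ref{lem:local}(b) to each cluster, use \eqref{eq:envelope}, and integrate. This gives
\begin{equation}
\label{eq:synthesis}
\|F^*a\|_1\le\tO(1)\,\|a\|_+,\qquad
\Big\|\sum_ia_i\kappa(\cdot-x_i)\Big\|_1\le\tO(1/p)\,\|a\|_+ .
\end{equation}
We also have
\begin{equation}
\label{eq:sampling}
\|G^{-1}v\|_+\le2\|v\|_-,\qquad \|Fb\|_-\le\tO(n)\,\|b\|_1 .
\end{equation}
The first bound follows from \eqref{eq:schur}. The second follows from Lemma~\ref{lem:local}(b), \eqref{eq:localnorm}, and Lemma~\ref{lem:clusters}(c). All four bounds are uniform in the vectors.

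Composing these bounds shows that $\Delta$ has norm $\tO(1)$ as an operator on $L^1$. By Proposition~\ref{prop:gram}(b), the terms of order at least $k$ in the Neumann series of $(I+\theta\Delta)^{-1}$ have total norm at most $2\sqrt s\,\|\Delta\|^k=o_P(1)$ on $L^1$. Only boundedly many terms remain. So $(I+\theta\Delta)^{-1}$ has norm $\tO(1)$ on $L^1$.

\paragraph{Strong part.}
Since $|y_i|=1$, Lemma~\ref{lem:diagonal} gives $\|y\|_-\le\sum_iA_i\lesssim n$. Let $a:=G^{-1}y-y$. By \eqref{eq:schur},
\[
\|a\|_+\le\|G^{-1}y-B^{-1}y\|_++\|B^{-1}y-y\|_+\le2\eta\|y\|_-+\sum_{i\in J_2}(A_i+1)=\tO(n\tau).
\]
Now \eqref{eq:b} reads
\[
\frac b\theta=(I+\theta\Delta)^{-1}\frac{F^*y}n+(I+\theta\Delta)^{-1}\frac{F^*a}n .
\]
The second term has $L^1$ norm $\tO(\tau)$ by \eqref{eq:synthesis}. In the first term, each entry of $F^*y/n$ is an average of $n$ iid variables of modulus one, whose mean is a Fourier coefficient of $f$. Hence $\E\|F^*y/n-\Pi_Sf\|^2\le s/n$. Since $\|\Pi_Sf\|_2\le1$ and $\|\Delta\|=\tO(\rho)$, we obtain
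\[
\|g/\theta-\Pi_Sf\|_1=\tO(\rho).
\]

\paragraph{Weak part.}
The last bound implies $\|b\|_1\lesssim1$. So the residual $r=y-Fb$ satisfies $\|r\|_-=\tO(n)$ by \eqref{eq:sampling}. By \eqref{eq:w}, $w=\sum_i(G^{-1}r)_i\,\kappa(\cdot-x_i)$. Thus \eqref{eq:synthesis} and \eqref{eq:sampling} give $\|w\|_1=\tO(n/p)$, and
\[
\|w/\theta\|_1=\tO(n/p+\gamma).
\]
Adding the two parts proves the second inequality. Finally, for fixed $f$, we have $\|f-\Pi_Sf\|_1\le\|f-\Pi_Sf\|_2\to0$ as $s\to\infty$. \qed

\end{document}
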